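# The critical artificial viscosity for one-dimensional deterministic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for deterministic control can be made well posed by centered differences and a viscosity term $Nh\Delta^h$. The constant $N$ is taken to be at least half the top speed, so that the scheme is monotone. We ask how much viscosity is really needed, in one space dimension, on a finite horizon and for bounded Lipschitz data.

Let the extreme velocities be $-L_-<0<L_+$, and let $N_*$ be the positive root of $(L_+-2N)(L_--2N)=16N^2$. If $N>N_*$ and the larger of $L_\pm$ is at most $1+2/\sqrt5$ times the smaller, we prove convergence to the value function at the rate $h^{1/8}$. If $N<N_*$, uniform convergence on the line fails for some terminal cost, in every problem whose coefficients are independent of time and state and whose minimizing control is unique. For such problems the threshold is therefore exactly $N_*$ in the above range, and we locate it within a factor $1.37$ otherwise. When $L_+=L_-$ it is one third of the monotonicity threshold. When the velocity never changes sign, every $N>0$ gives convergence.

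*Keywords:* artificial viscosity, Hamilton–Jacobi–Bellman equations, non-monotone schemes, policy iteration.

## 1. Introduction

The value function of a deterministic control problem is the viscosity solution of a first-order Hamilton–Jacobi–Bellman (HJB) equation. Such an equation has many other almost everywhere solutions, and a numerical method must select the right one. The standard guarantee is monotonicity [2, 6], which is often obtained by adding artificial viscosity.

Tang, Tran and Zhang [18] used this device to give a meaning to Howard's policy iteration (PI) [12] in continuous time. They replace the gradient by centered differences and add $Nh\Delta^h$. They prove that PI converges exponentially to the solution $v^h$ of the scheme. They also prove that $v^h$ is within $C\sqrt h$ of the value function when $N\ge\max\{1,\|f\|_\infty/2\}$, where $f$ is the velocity. The scheme has since been used for games [10], discounted problems [5] and neural solvers [13], in each case under the monotonicity condition. However, the convergence of PI needs no comparison principle [18, Remark 3.1]. With less viscosity the algorithm still converges, and one may ask when its limit is correct.

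We study this question in one space dimension. Suppose that $-L_-\le f\le L_+$ with $L_\pm>0$, and set
$$
N_*:=\frac{\sqrt{(L_++L_-)^2+12L_+L_-}-L_+-L_-}{12},\qquad N_0:=\frac{L_+L_-}{2(L_++L_-)}. \tag{1.1}
$$
For bounded Lipschitz data, we prove the error bound $Ch^{1/8}$ under any one of the following conditions (Theorem 3.4).

- **(N1)** $N>N_*$ and $\max L_\pm\le(1+2/\sqrt5)\min L_\pm$.
- **(N2)** $N>N_0$.
- **(N3)** $N>\frac1{12}\sup_{t,x}\big(\max_af(t,x,a)-\min_af(t,x,a)\big)$.

If $f$ does not change sign, one of $L_\pm$ can be taken arbitrarily small, so (N2) allows every $N>0$. Condition (N3) ignores any uncontrolled drift, however large. When the minimizing control is unique, the policies converge as well (Theorem 3.5).

Conversely, suppose that the velocity and the running cost depend only on the control, that the minimizing control is unique, and that both velocity bounds are attained. For every $N<N_*$, uniform convergence on the line fails for some terminal cost. If the Hamiltonian is even, the scheme can blow up from a compactly supported terminal cost (Theorem 3.6). Hence $N_*$ is the exact threshold in the range of ratios in (N1), whatever the running cost. For all ratios, the threshold lies between $\frac16\min L_\pm$ and $\frac12\min L_\pm$ (Corollary 3.7). It is governed by the *slower* direction of motion, whereas monotonicity is governed by the faster one. The convergence and non-convergence results extend to explicit time stepping with small $\tau/h$ (Theorem 4.1).

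We have not found these thresholds in the literature. Non-monotone schemes have been treated by limiters and filters [15], by semiconcavity bounds [14], and recently by local comparison [3]. Our proof is closer to Tadmor's entropy stability theory [17]. With the square entropy, that theory gives an $L^2$ bound on the gradient for $N\ge(L_++L_-)/8$. To reach $N_*$ we combine three energies. One is the conserved quantity of the inviscid centered scheme, of the kind familiar from dispersive schemes [9].

That a single entropy selects the correct solution of a convex conservation law is due to Panov [16]; see also [7, 4]. Those theorems do not apply directly here. The Hamiltonian depends on $(t,x)$ and may be linear at infinity, and we have no uniform bound on the gradient. We use the sign of the bilinear form in [7, 4] inside an exponentially weighted estimate, which also yields a rate. Spurious solutions of period three are classical for centered discretizations of Burgers' equation [8, 1]. What is new here is that they mark the exact threshold in the range of (N1).

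Section 2 introduces the scheme. Section 3 treats the semi-discrete case and Section 4 the fully discrete case. Section 5 lists what remains open.

## 2. Setup and preliminary results

Let $A\subset\mathbb R^m$ be compact. The state $x(s)\in\mathbb R$ solves $\dot x=f(s,x,a(s))$, and the value function is
$$
v(t,x):=\inf_{a(\cdot)}\Big\{\int_t^Tc(s,x(s),a(s))\,ds+q(x(T))\ :\ x(t)=x\Big\}.
$$
Put $H(t,x,p):=\min_{a\in A}[c(t,x,a)+pf(t,x,a)]$. We use two assumptions.

- **(A1)** The functions $c,f,q$ are bounded and Lipschitz continuous.
- **(A2)** The minimum defining $H$ is attained at a unique point $\alpha(t,x,p)$.

Under (A1), $v$ is the bounded Lipschitz viscosity solution of $\partial_tv+H(t,x,\partial_xv)=0$ with $v(T,\cdot)=q$, and this equation has a comparison principle [19]. Under (A2), $\alpha$ is continuous. Unlike [18], we do not need it to be Lipschitz.

We write $s_\pm=\max\{\pm s,0\}$ for the positive and negative parts of a real variable. Constants $C$ may depend on $T,N,L_\pm$, the bounds in (A1), and the margin in (N1)–(N3). They do not depend on the mesh sizes or on the position of the grid.

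For $h\in(0,1)$ let
$$
\nabla^h\phi(x):=\frac{\phi(x+h)-\phi(x-h)}{2h},\qquad \Delta^h\phi(x):=\frac{\phi(x+h)-2\phi(x)+\phi(x-h)}{h^2}.
$$
For $N>0$, the semi-discrete scheme of [18] is
$$
\partial_tv^h+H(t,x,\nabla^hv^h)=-Nh\Delta^hv^h,\qquad v^h(T,\cdot)=q. \tag{2.1}
$$
This is a globally Lipschitz differential equation in the space of bounded continuous functions, so it has a unique solution. It decouples over the grids $x_0+h\mathbb Z$.

It is convenient to reverse time. Set $u(t,x):=-v(T-t,x)$, $u^h(t,x):=-v^h(T-t,x)$, and
$$
\mathcal H(t,x,p):=\max_{a\in A}\,[pf(T-t,x,a)-c(T-t,x,a)].
$$
Then $\partial_tu=\mathcal H(t,x,\partial_xu)$ and
$$
\partial_tu^h=\mathcal H(t,x,\nabla^hu^h)+Nh\Delta^hu^h,\qquad u^h(0,\cdot)=-q. \tag{2.2}
$$
The function $\mathcal H$ is convex in $p$, with slopes between $\min_af$ and $\max_af$. It is Lipschitz in $(t,x)$ with constant $C(1+|p|)$.

**Lemma 2.1.** *Assume (A1). There is $C_0>0$, depending only on $N$ and $\|f\|_\infty$, with the following property. If $u_1,u_2$ solve the equation in (2.2) on $x_0+h\mathbb Z$ and grow at most linearly, then*
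$$
D(t):=\sup_{x\in x_0+h\mathbb Z}e^{-|x-x_0|/h}|u_1-u_2|(t,x)\le e^{C_0t/h}D(0).
$$

*Proof.* The right side of (2.2) is $C/h$-Lipschitz in three neighboring values, and neighboring weights differ by a factor at most $e$. Apply Gronwall's inequality. ∎

PI starts from a continuous policy $\alpha_0$. Given $\alpha_n$, one finds $v_n^h$ by solving (2.1) with $H(t,x,p)$ replaced by $H_n(t,x,p):=c(t,x,\alpha_n)+pf(t,x,\alpha_n)$. One then sets $\alpha_{n+1}:=\alpha(t,x,\nabla^hv_n^h)$. We record a variant of [18, Theorem 3.1] and [10, Theorem 1.1] that holds for all $N>0$.

**Proposition 2.2.** *Under (A1)–(A2), $\|v_n^h-v^h\|_\infty\le2^{-n}e^{C/h}$.*

*Proof.* Let $\epsilon_n(t):=\|(v_n^h-v^h)(t,\cdot)\|_\infty$. The functions $H_n$ and $H$ are Lipschitz in $p$ and agree at $\nabla^hv^h_{n-1}$. Hence $\epsilon_n(t)\le\frac Ch\int_t^T(\epsilon_n+\epsilon_{n-1})\,ds$. It follows that $\sup_te^{-3C(T-t)/h}\epsilon_n(t)$ is at least halved at each step. Finally, $\epsilon_0\le e^{C/h}$ by Gronwall's inequality. ∎

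## 3. Analysis of semi-discrete schemes

The scheme is invariant under reflection in $x$. We therefore assume $L_+\ge L_-$ whenever (N1) is used.

### 3.1. Energy estimates

Call $G:\mathbb R\to\mathbb R$ *admissible* if it is convex and, for some $(t,x)$, its slopes lie between $\min_af(t,x,a)$ and $\max_af(t,x,a)$. Energy is produced through the errors of the midpoint and trapezoidal rules,
$$
M(p,z):=\int_{p-z/2}^{p+z/2}G\,ds-zG(p),\qquad P(p,p'):=\int_p^{p'}G\,ds-\frac{p'-p}2\big(G(p)+G(p')\big).
$$
Given constants $\nu,\gamma$, we also write
$$
S(p,p'):=(p'-p)\big[\nu(p'-p)+\gamma(G(p')-G(p))\big].
$$
The thresholds come from the following inequality.

**Lemma 3.1.** *Assume one of (N1)–(N3). There are constants $\mu>0$ and $\nu,\gamma,\rho,\rho'$ with $\kappa:=\mu N-\rho-\rho'>0$, and a function $\beta:\mathbb R\to[0,1]$, such that every admissible $G$ satisfies $\nu+\gamma G'\ge0$ a.e. and*
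$$
\mu\beta(z)M(p,z)+\mu(1-\beta(z'))M(p',z')+\nu P(p,p')\le NS(p,p')+\rho z^2+\rho'z'^2 \tag{3.1}
$$
*whenever $p'-p=(z+z')/2$.*

*Proof.* Put $w:=p+z/2=p'-z'/2$. Steps 1–4 treat (N1).

**Step 1: the constants.** Dividing $G,N,L_\pm$ by $N_*$ only rescales $\gamma,\rho,\rho'$. So assume $N_*=1<N$, and define
$$
\theta:=\frac4{L_++2},\qquad \theta':=\frac4{L_-+2},\qquad k:=\frac{\theta'}{\theta^2}-1,\qquad k':=\frac{\theta}{\theta'^2}-1 .
$$
The equation for $N_*$ says that $\theta+\theta'=1$. The ratio $L_+/L_-$ increases with $\theta'$, and it equals $1+2/\sqrt5$ when $\theta=\theta'^2$. Thus (N1) gives $k\ge k'\ge0$.

Set $r:=k'\theta'/\theta$, $r':=k\theta/\theta'$ and $\ell:=(L_++L_-)/2=2/(\theta\theta')-2$. Direct computation gives
$$
r+r'=2,\qquad 0\le r\le1\le r',\qquad \tfrac12\theta\ell=r+r'\theta',\qquad \tfrac12\theta'\ell=r'+r\theta. \tag{3.2}
$$
Take $\mu=\frac12$, $\rho=r/4$ and $\rho'=r'/4$, so that $\kappa=(N-1)/2$. Determine $\nu,\gamma$ from
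$$
\nu+\gamma L_+=k,\qquad \nu-\gamma L_-=k'.
$$
Let $\beta(z)=\theta$ for $z>0$ and $\beta(z)=1$ for $z\le0$.

For convex $G$ with slopes in $[-L_-,L_+]$ we have $\nu+\gamma G'\ge0$, and so $S\ge0$. With $d:=S(p,p')-\nu P(p,p')$, it suffices to show for all such $G$ that
$$
\mathcal D:=r(w-p)^2+r'(w-p')^2+d-\tfrac12\beta(z)M(p,z)-\tfrac12(1-\beta(z'))M(p',z')\ge0 .
$$

**Step 2: reduction to one kink.** On a bounded interval, $G$ is a constant plus an average of translates of $G_0(s):=L_+s_++L_-s_-$ with respect to a probability measure. The quantity $\mathcal D$ is affine in $G$ and ignores constants. It is also unchanged when $G,p,w,p'$ are translated together. So we may take $G=G_0$.

If $p,p'$ have the same sign, then $P=0$. For $X,Y>0$,
$$
S(X,-Y)=S(-Y,X)=(X+Y)(kX+k'Y),\qquad P(X,-Y)=-P(-Y,X)=\ell XY .
$$
Moreover $\nu\ell=(kL_-+k'L_+)/2=k+k'+2(r+r')=k+k'+4$. Hence, in all cases,
$$
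d\ge k(p'_+-p_+)^2+k'(p'_--p_-)^2-4p_+p'_- . \tag{3.3}
$$

Next, $M(p,z)=\ell\operatorname{sgn}(z)\,(|z|/2-|p|)_+^2$. Put
$$
s:=(w-p_+)_+\le|w-p|,\qquad s':=(-w-p'_-)_+\le|w-p'| .
$$
At most one of $s,s'$ is nonzero. By (3.2),
$$
\tfrac12\beta(z)M(p,z)\le(r+r'\theta')s^2,\qquad \tfrac12(1-\beta(z'))M(p',z')\le(r'+r\theta)s'^2. \tag{3.4}
$$
If $w<0<p$, we have more precisely $\frac12\beta(z)M(p,z)=-\frac\ell2w^2$.

**Step 3: an auxiliary inequality.** We claim that for $X,Y>0$ and $w\in\mathbb R$,
$$
J(X,Y,w):=r(X-w)^2+r'(Y+w)^2+\tfrac\ell2w_-^2+kX^2+k'Y^2-4XY\ge0 .
$$
Let $J_0$ be the quadratic form obtained by replacing $w_-^2$ with $w^2$. At $(\theta,\theta',\theta-\theta')$, half of its gradient is
$$
\Big((r+r'-2)\theta',\ \ (r+r'-2)\theta,\ \ r'\theta-r\theta'+\tfrac\ell2(\theta-\theta')\Big),
$$
which vanishes by (3.2). On the complementary plane $\{Y=0\}$, $J_0$ is a sum of squares. So $J_0\ge0$, which proves the claim for $w\le0$.

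Suppose that $J(X,Y,\cdot)$ attains its minimum at some $w>0$. Then $r(X-w)=r'(Y+w)$, so $X-w\ge Y+w$. Since $k\ge k'$, the function $t\mapsto J(X-t,Y+t,w-t)$ is nonincreasing on $[0,w]$. Its value at $t=w$ is nonnegative, and the claim follows.

**Step 4: three cases.**

*Case $s=s'=0$.* By (3.3) and (3.4), $\mathcal D\ge0$ unless $p>0>p'$. In that situation $\mathcal D\ge J(p,-p',w)\ge0$.

*Case $s>0$.* Here $\mathcal D\ge r'(w-p')^2+d-r'\theta's^2$. If $p'\ge0$, then $s=(w-p')+(p'-p_+)$. The Cauchy–Schwarz inequality with weights $\theta',\theta$ gives
$$
r'\theta's^2\le r'(w-p')^2+k(p'-p_+)^2 .
$$
If $p'<0$, then $w-p'=s+p_++p'_-$, so $r'(w-p')^2\ge r's^2+4p_+p'_-$. Either way, (3.3) yields $\mathcal D\ge0$.

*Case $s'>0$.* Here $M(p,z)\le0$, and
$$
\mathcal D\ge r(p-w)^2+d-r\theta s'^2-\tfrac12\beta(z)M(p,z).
$$
If $p\le0$, then $s'=(p-w)+(p_--p'_-)$. So $r\theta s'^2\le r(p-w)^2+k'(p_--p'_-)^2$, and $\mathcal D\ge0$. If $p>0$, then $p-w=p+p'_-+s'$, and so
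$$
\mathcal D\ge r(p+p'_-)^2+d+\tfrac\ell2w^2 .
$$
This is nonnegative if $p'\ge0$, and it is at least $J(p,-p',p')$ if $p'<0$. The lemma is proved under (N1).

**Step 5: condition (N3).** Choose $L\in(0,6N)$ such that the slopes of each admissible $G$ lie in an interval of length $2L$. Steps 1–4 with $L_+=L_-=L$ have $N_*=L/6$ and $\gamma=0$. When $\gamma=0$, (3.1) is unchanged by adding a linear function to $G$. It therefore holds for all admissible $G$.

**Step 6: condition (N2).** Take $\nu=L_+L_-$ and $\gamma=L_+-L_-$. Then $\nu+\gamma G'\ge\min L_\pm^2$. With $t_0:=L_-/(L_++L_-)$, integration by parts gives
$$
N_0S-\nu P=\nu(p'-p)^2\Big[N_0+\int_0^1(t-t_0)\,G'\big(p+t(p'-p)\big)\,dt\Big].
$$
The integral is at least $-\frac12L_+t_0^2-\frac12L_-(1-t_0)^2=-N_0$. Thus
$$
NS-\nu P\ge(N-N_0)\min L_\pm^2\,(p'-p)^2.
$$
The function $m(s):=M(w-s/2,s)$ satisfies $|m'(s)|\le C|s|$. Therefore
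$$
M(p,z)+M(p',z')=m(z)-m(-z')\le C|p'-p|(|z|+|z'|)\le\tfrac N2(z^2+z'^2)+C(p'-p)^2 .
$$
Now (3.1) holds with $\beta\equiv\frac12$, $\rho=\rho'=\mu N/4$ and $\mu>0$ small. ∎

We shall apply the lemma both to $u^h$ and to its difference with a test function, so we use a common notation. For a sequence $(e_j)_{j\in\mathbb Z}$, let
$$
w_j:=\frac{e_{j+1}-e_j}h,\qquad p_j:=\frac{w_{j-1}+w_j}2,\qquad z_j:=w_j-w_{j-1},
$$
$$
m_j:=\max_{|i-j|\le2}|w_i|,\qquad \zeta_j:=\max_{|i-j|\le1}|z_i|\le2m_j.
$$
Suppose that each $e_j(t)$ is Lipschitz and that, for a.e. $t$,
$$
\dot e_j=y_j:=g_j(t,p_j)+Nz_j+b_j(t). \tag{3.5}
$$
Here $g_j(t,\cdot)$ is admissible, $g_j(t,0)=0$, and for some $\Lambda\ge1$,
$$
|g_i(t,p)-g_j(s,p)|\le C(|i-j|h+|t-s|)(\Lambda+|p|),\qquad |b_{j+1}-b_j|\le Ch\Lambda. \tag{3.6}
$$
Suppressing $t$, define
$$
\Gamma_j(p):=\int_0^pg_j\,ds,\qquad \eta_j(p):=\frac{\mu+\nu}2p^2+\gamma\Gamma_j(p),\qquad Q_j(p):=\int_0^p\eta_j'g_j'\,ds .
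$$
The energy density is
$$
E_j:=\frac\mu2w_j^2+\frac\nu2p_j^2+\gamma\Gamma_j(p_j).
$$
Because $\nu+\gamma g_j'\ge0$, the function $\eta_j$ is convex, and
$$
\tfrac\mu2w_j^2\le E_j\le Cm_j^2,\qquad |E_j-\eta_j(p_j)|\le Cm_j\zeta_j. \tag{3.7}
$$

**Proposition 3.2.** *Assume one of (N1)–(N3), together with (3.5)–(3.6). There are $F_j(t)$ with $|F_j-Q_j(p_j)|\le Cm_j\zeta_j$ such that, for a.e. $t$,*
$$
h\dot E_j\le F_{j+1}-F_j-\kappa z_j^2+Chm_j(\Lambda+m_j). \tag{3.8}
$$
*The constants do not depend on $\Lambda$. In particular, $|F_j|\le Cm_j^2$.*

*Proof.* First let $g_j=g$ be independent of $j$ and $t$, and let $b_j=0$. Put
$$
\bar y_j:=\tfrac12(y_{j-1}+y_j)=\tfrac12\big(g(p_{j-1})+g(p_j)\big)+N(p_j-p_{j-1}).
$$
Then $h\dot w_j=y_{j+1}-y_j$ and $h\dot p_j=\bar y_{j+1}-\bar y_j$. Write $[\xi_j]:=\xi_{j+1}-\xi_j$. With $G=g$, $M_j:=M(p_j,z_j)$ and $P_j:=P(p_j,p_{j+1})$, the discrete product rule gives
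$$
\begin{aligned}
hw_j\dot w_j&=\big[w_{j-1}y_j-\Gamma(w_{j-1})\big]+M_j-Nz_j^2,\\
hp_j\dot p_j&=\big[p_j\bar y_j-\Gamma(p_j)\big]+P_j-N[p_j]^2,\\
hg(p_j)\dot p_j&=\big[g(p_j)\bar y_j-\tfrac12g(p_j)^2\big]-N[p_j]\,[g(p_j)].
\end{aligned}
$$
Add these with weights $\mu,\nu,\gamma$, and apply (3.1) to $(p_j,z_j,p_{j+1},z_{j+1})$. We obtain $h\dot E_j\le[F_j]-\kappa z_j^2$, where
$$
\begin{aligned}
F_j:={}&\mu\big(w_{j-1}y_j-\Gamma(w_{j-1})\big)+\nu\big(p_j\bar y_j-\Gamma(p_j)\big)+\gamma\big(g(p_j)\bar y_j-\tfrac12g(p_j)^2\big)\\
&-\mu(1-\beta(z_j))M_j+\rho'z_j^2 .
\end{aligned}
$$
We have $|M_j|\le Cz_j^2$ and $Q(p)=(\mu+\nu)(pg(p)-\Gamma(p))+\frac\gamma2g(p)^2$. Hence $|F_j-Q(p_j)|\le Cm_j\zeta_j$.

In general, regard this formula as a function $F_j\langle g\rangle$ of $g$ and $w_{j-2},w_{j-1},w_j$, and set $F_j:=F_j\langle g_j\rangle$. Fix $j$. By (3.6), replacing $y_i$ with $g_j(p_i)+Nz_i+b_j$ for $|i-j|\le1$ changes $h\dot E_j$ by at most $Chm_j(\Lambda+m_j)$, and $b_j$ then cancels. The same bound holds for the contribution of the time dependence of $\Gamma_j$, and for $F_{j+1}\langle g_{j+1}\rangle-F_{j+1}\langle g_j\rangle$. This proves (3.8). ∎

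**Proposition 3.3.** *Assume (A1) and one of (N1)–(N3). Fix $x_0\in\mathbb R$, and let $x_j:=x_0+jh$, $e_j:=u^h(\cdot,x_j)$ and $\omega_j:=e^{-|j|h}$. Then*
$$
\sup_{t\le T}h\sum_j\omega_jw_j^2+\int_0^T\sum_j\omega_jz_j^2\,dt\le C, \tag{3.9}
$$
$$
|u^h|\le C,\qquad |w_j|\le Ch^{-1/2},\qquad \int_0^T\sup_j\omega_jw_j^2\,dt\le Ch^{-1/2}. \tag{3.10}
$$

*Proof.* Conditions (3.5)–(3.6) hold with $b_j=\mathcal H(t,x_j,0)$, $g_j=\mathcal H(t,x_j,\cdot)-b_j$ and $\Lambda=1$. Multiply (3.8) by $\omega_j$ and sum by parts. Since $|\omega_j-\omega_{j-1}|\le Ch\omega_j$,
$$
\frac d{dt}\,h\sum_j\omega_jE_j+\kappa\sum_j\omega_jz_j^2\le C+Ch\sum_j\omega_jE_j .
$$
Gronwall's inequality gives (3.9).

Next, $|\dot e_j|\le C(1+m_j)$, so $h\sum_j\omega_j|e_j|\le C$. By (3.9), $|e_j-e_0|\le C$ for $|j|h\le1$. Thus $|e_0|\le C$ and $|w_0|\le Ch^{-1/2}$. As $x_0$ is arbitrary, the first two bounds in (3.10) follow. The third follows from (3.9) and
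$$
\sup_j\omega_jw_j^2\le\sum_j|\omega_jw_j^2-\omega_{j-1}w_{j-1}^2|\le Ch^{-1/2}\Big(\sum_j\omega_jz_j^2\Big)^{1/2}+C .\qquad∎
$$

### 3.2. Convergence of $v^h$ as $h\to0$

**Theorem 3.4.** *Assume (A1) and one of (N1)–(N3). Then*
$$
-Ch^{1/8}\le v^h-v\le Ch^{1/4}\qquad\text{on }[0,T]\times\mathbb R .
$$
*If (A2) also holds, then $\|v_n^h-v\|_\infty\le Ch^{1/8}$ for all $n\ge C/h$.*

*Proof.* The last claim follows from the first and Proposition 2.2. Since $u^h$ is bounded, we may assume that $h$ is small. Fix a grid $x_j=x_0+jh$, and let $\varphi_\delta$ be a standard mollifier in $x$.

**Step 1: $u^h\ge u-Ch^{1/4}$.** Let $\bar u(t,x):=u^h(t,x_j)$ on $[x_j,x_{j+1})$, and let $U:=\bar u*\varphi_\delta$ with $\delta=\sqrt h$. By (3.9), $\bar u(t,\cdot)$ oscillates by at most $C\sqrt\delta$ on intervals of length $2\delta$, and $|\nabla^h\bar u|*\varphi_\delta\le C\delta^{-1/2}$. Hence $|U-\bar u|\le C\sqrt\delta$ and $|\partial_x^2U|\le C\delta^{-3/2}$. Jensen's inequality gives
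$$
\partial_tU\ge\mathcal H(t,x,\nabla^hU)-C\sqrt\delta+Nh\Delta^hU\ge\mathcal H(t,x,\partial_xU)-Ch^{1/4}.
$$
Comparison for the continuous equation yields $U\ge u-Ch^{1/4}$, and the claim follows.

**Step 2: a test function.** From now on let
$$
\delta:=h^{1/8},\qquad \Lambda:=h^{-1/8},\qquad \lambda:=h^{-3/8}.
$$
Choose a smooth nondecreasing $\chi_0$ with $\chi_0(s)=0$ for $s\le1$ and $\chi_0(s)=s$ for $s\ge2$. Put
$$
\chi(t,x):=\chi_0\big(|x-x_0|-\|f\|_\infty(T-t)\big),\qquad \phi:=u*\varphi_\delta+\chi+C_1\delta(1+t).
$$
Then $|\partial_x\phi|\le C$ and $|\partial_x^2\phi|+|\partial_x\partial_t\phi|\le C\Lambda$. The function $u$ solves its equation a.e., and $\partial_t\chi=\|f\|_\infty|\partial_x\chi|$. So Jensen's inequality gives, for a.e. $t$ and all $x$,
$$
\partial_t\phi\ge\mathcal H(t,x,\partial_x\phi)+(C_1-C)\delta .
$$
The sequence $e_j:=(u^h-\phi)(\cdot,x_j)$ satisfies (3.5)–(3.6) with
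$$
g_j(p)=\mathcal H(t,x_j,\nabla^h\phi+p)-\mathcal H(t,x_j,\nabla^h\phi),\qquad b_j=\mathcal H(t,x_j,\nabla^h\phi)+Nh\Delta^h\phi-\partial_t\phi .
$$
Since $h\Lambda\le\delta$, we can fix $C_1$ so that $b_j\le0$ and $e_j(0)\le-\chi(0,x_j)$.

The difference quotients $w_j$ of $e$ differ from those of $u^h$ by at most $C$, so they obey the bounds in (3.10). In particular, $\lambda hm_j\le Ch^{1/8}\le1$. Also $e_j\le C-|j|h$.

**Step 3: a weighted estimate.** Let $\psi_j:=e^{\lambda e_j}$, and set
$$
\mathcal X:=h\sum_j\psi_jE_j,\qquad \mathcal Y:=h\sum_j\psi_j .
$$
Since $\lambda hm_j\le1$, neighboring weights are comparable, and
$$
\psi_j-\psi_{j-1}=\lambda h\psi_j\big(p_j+O(\zeta_j+\lambda hm_j^2)\big).
$$
From $b_j\le0$ and (3.7),
$$
y_jE_j\le\big(g_j(p_j)+Nz_j\big)E_j\le g_j(p_j)\eta_j(p_j)+Cm_j^2\zeta_j .
$$
Differentiating $\mathcal X$, using Proposition 3.2 and summing by parts, we get
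$$
\begin{aligned}
\mathcal X'\le{}&\lambda h\sum_j\psi_j\big(g_j(p_j)\eta_j(p_j)-p_jQ_j(p_j)\big)\\
&+\sum_j\psi_j\Big(-\kappa z_j^2+C\lambda hm_j^2\zeta_j+C\lambda^2h^2m_j^4+Chm_j(\Lambda+m_j)\Big).
\end{aligned} \tag{3.11}
$$
The first sum is nonpositive. Indeed, $\eta_j'$ and $g_j'$ are nondecreasing, so
$$
pQ_j(p)-g_j(p)\eta_j(p)=\frac12\int_0^p\!\!\int_0^p\big(\eta_j'(s)-\eta_j'(s')\big)\big(g_j'(s)-g_j'(s')\big)\,ds\,ds'\ge0 .
$$
In the second sum we use Young's inequality and shift indices. This gives
$$
\mathcal X'\le Ch\sum_j\psi_j\big(\lambda^2hw_j^4+w_j^2+\Lambda|w_j|\big).
$$

Fix $R\ge1$, independent of $h$, such that $e_j\le-|j|h/2$ for $|j|h>R$. These indices contribute at most $C\lambda^2h^{-1}e^{-\lambda/2}\le C$ to the quartic term. For the remaining indices, let $\Theta(t):=\max_{|j|h\le R}w_j^2$. By (3.10), $\int_0^T\Theta\,dt\le Ch^{-1/2}$. Using also $y_j\le Cm_j$, we arrive at
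$$
\mathcal X'\le C(1+h^{1/4}\Theta)\mathcal X+C\Lambda\sqrt{\mathcal X\mathcal Y}+C,\qquad \mathcal Y'\le C\lambda\sqrt{\mathcal X\mathcal Y}.
$$
Hence $\mathcal Z:=\mathcal X+h^{1/4}\mathcal Y$ satisfies
$$
\mathcal Z'\le C\big(h^{-1/4}+h^{1/4}\Theta\big)\mathcal Z+C,\qquad \mathcal Z(0)\le C. \tag{3.12}
$$
Therefore $h^{5/4}e^{\lambda e_0(t)}\le\mathcal Z(t)\le\exp(Ch^{-1/4})$, which means $e_0(t)\le Ch^{1/8}$. Since $\phi(t,x_0)\le u(t,x_0)+C\delta$ and $x_0$ is arbitrary, we conclude that $u^h\le u+Ch^{1/8}$. ∎

**Remark 3.1.** Convexity cannot be dropped. For $0<N<L/2$, consider the $L$-Lipschitz Hamiltonian $\mathcal H(p)=\min\{L|p|-2N,\,L-L|p|\}$. Then $|x|$ is a stationary solution of the equation in (2.2) on $h\mathbb Z$. The viscosity solution with this datum is at least $(\frac12+\frac NL)x+(\frac L2-N)t$, so it is not stationary. This is a non-entropic discrete shock, in the spirit of [11].

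### 3.3. Convergence of the policy

**Theorem 3.5.** *Assume (A1)–(A2) and one of (N1)–(N3). As $h\to0$,*
$$
\alpha(t,x,\nabla^hv^h)\to\alpha_*:=\alpha(t,x,\partial_xv)\qquad\text{in }L^r_{\rm loc}((0,T)\times\mathbb R)\text{ for every }1\le r<\infty .
$$

*Proof.* By (2.1), the nonnegative function
$$
R^h:=c(t,x,\alpha_*)+\nabla^hv^h\,f(t,x,\alpha_*)-H(t,x,\nabla^hv^h)
$$
equals $c(t,x,\alpha_*)+\nabla^hv^hf(t,x,\alpha_*)+\partial_tv^h+Nh\Delta^hv^h$. By (3.9) and Theorem 3.4, $\nabla^hv^h\rightharpoonup\partial_xv$ in $L^2_{\rm loc}$. So $R^h\to0$ in distributions, and hence in $L^1_{\rm loc}$.

Fix $K,\epsilon>0$. By (A2), $c+pf-H$ has a positive lower bound on the compact set where $|x|,|p|\le K$ and $|a-\alpha(t,x,p)|\ge\epsilon$. On a bounded set, $\{|\nabla^hv^h|>K\}$ has measure $O(K^{-2})$, uniformly in $h$. The policies therefore converge locally in measure, and they are bounded. ∎

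### 3.4. Failure of convergence below $N_*$

In this subsection we assume in addition:

- **(A3)** The functions $f$ and $c$ depend only on $a$, and $\min f=-L_-<0<L_+=\max f$.

**Theorem 3.6.** *Let $f,c$ satisfy (A1)–(A3), and let $0<N<N_*$.*

1. *For every sequence $h_k\to0$ there is a bounded Lipschitz $q$ with $\liminf_k\|v^{h_k}-v\|_\infty>0$.*
2. *Suppose also that $H$ is even, so that $L_\pm=L$ and $N_*=L/6$. Then there are a Lipschitz $q$ supported in $[0,1]$ and a sequence $h_k\to0$ such that $\min_{[0,1]}v^{h_k}(0,\cdot)\to-\infty$.*

*Proof.* (1) By (A2) and (A3), $\mathcal H$ is $C^1$ and has asymptotic slopes $-L_-$ and $L_+$. Let $p_0$ be a minimum point of $\mathcal H$, and for $s\ge0$ put
$$
\Psi_\pm(s):=\frac{\mathcal H(p_0\pm s)-\mathcal H(p_0)-2Ns}{4N}.
$$
These functions are convex, with $\Psi_\pm(0)=0$ and $\Psi_\pm'(0)=-\frac12$. Their slopes at infinity are $(L_\pm-2N)/(4N)$. Since $N<N_*<\frac12\min L_\pm$, these slopes are positive and their product exceeds $1$.

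So $\Psi_+$ has a zero $X_0>0$ and is positive beyond it. The function $\Psi_-(\Psi_+(X))-X$ is negative at $X_0$ and tends to $+\infty$. We obtain $X,Y>0$ with $Y=\Psi_+(X)$ and $X=\Psi_-(Y)$.

Let $W$ be linear between consecutive integers, with $W(0)=0$. Let its slopes, starting from $[0,1]$, repeat the three values
$$
p_0+X+Y,\qquad p_0+X-Y,\qquad p_0-X-Y .
$$
At the integers $0,1,2$, the pair $(\nabla^1W,\Delta^1W)$ equals
$$
(p_0,\,2X+2Y),\qquad(p_0+X,\,-2Y),\qquad(p_0-Y,\,-2X).
$$
At all three points, $\mathcal H(\nabla^1W)+N\Delta^1W=\bar H:=\mathcal H(p_0)+2N(X+Y)$. Thus
$$
\bar Ht+hW(x/h) \tag{3.13}
$$
solves the equation in (2.2) on $h\mathbb Z$. Its initial value is within $Ch$ of $\bar px$, where $\bar p:=p_0+(X-Y)/3$. The function $\mathcal H$ is not affine on $[p_0-Y,p_0+X]$, since both end values exceed $\mathcal H(p_0)$. Averaging over a period therefore gives
$$
\bar H=\tfrac13\big(\mathcal H(p_0)+\mathcal H(p_0+X)+\mathcal H(p_0-Y)\big)>\mathcal H(\bar p).
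$$

Let $\xi$ be a Lipschitz cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Take $R:=1+T\max\{C_0,L_+,L_-\}$, and choose points $x_k\in h_k\mathbb Z$ at mutual distances greater than $4R$. Define
$$
-q(x):=\sum_k\xi\Big(\frac{x-x_k}R\Big)\,h_kW\Big(\frac{x-x_k}{h_k}\Big).
$$
This function is bounded and Lipschitz. By Lemma 2.1, $u^{h_k}(T,x_k)\to\bar HT$. Controlled paths starting at $x_k$ stay within distance $R$ of it, so $u(T,x_k)\to\mathcal H(\bar p)T$. The two limits differ.

(2) After adding a constant to $c$, we may assume $\mathcal H(0)=0$. Then $\mathcal H(p)\ge\max\{0,L|p|-K\}$ for some $K\geq 0$. Now let $W$ be linear between consecutive integers, equal to $0$ on $3\mathbb Z$ and to $1$ at the other integers. The function $b(t)+hB(t)W(x/h)$ solves the equation in (2.2) on $h\mathbb Z$ provided that
$$
\dot b=2NB,\qquad h\dot B=\mathcal H(B/2)-3NB .
$$
Let $\epsilon:=L/2-3N>0$, $b(0)=0$ and $B(0)=1+K/\epsilon$. Since $h\dot B\ge\epsilon B-K$, we have $B(t)\ge e^{\epsilon t/h}$.

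For $k\ge1$ take $x_k:=2^{-k}$, $r_k:=x_k/8$ and $h_k:=r_k^2$, and define
$$
-q(x):=B(0)\sum_k\xi\Big(\frac{x-x_k}{r_k}\Big)\,h_kW\Big(\frac{x-x_k}{h_k}\Big).
$$
The summands are uniformly Lipschitz and have disjoint supports in $[0,1]$. Write $h=h_k$ and $t_k:=r_k/(2C_0)$. For large $k$, Lemma 2.1 gives
$$
\nabla^hu^h(t,x_k+h)\ge\tfrac12e^{\epsilon t/h}-1\qquad\text{for }t\le t_k.
$$

The kernel of $e^{tNh\Delta^h}$ is nonnegative. For $t\le T$, its diagonal entry is
$$
\frac1{2\pi}\int_{-\pi}^\pi e^{-2Nt(1-\cos s)/h}\,ds\ge\frac{\sqrt h}C .
$$
Since $\mathcal H\ge0$, Duhamel's formula yields
$$
u^h(T,x_k+h)\ge-\|q\|_\infty+\frac{\sqrt h}C\int_0^{t_k}\Big(\frac L2e^{\epsilon t/h}-L-K\Big)dt .
$$
The right side tends to $+\infty$, because $t_k/h=h^{-1/2}/(2C_0)$. ∎

Define the *critical viscosity* $N_c$ of the pair $(f,c)$ as the infimum of all $N'>0$ with the following property: for every $N>N'$ and every bounded Lipschitz $q$, $v^h\to v$ uniformly on $[0,T]\times\mathbb R$.

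**Corollary 3.7.** *Assume (A1)–(A3). If $\max L_\pm\le(1+2/\sqrt5)\min L_\pm$, then $N_c=N_*$. For all $L_\pm$,*
$$
N_*\le N_c\le\min\Big\{\frac{L_++L_-}{12},\,N_0\Big\}\le\frac{1+\sqrt3}2N_* .
$$
*In particular, $\frac16\min L_\pm\le N_c\le\frac12\min L_\pm$, and both constants are optimal.*

*Proof.* The equality and the first two inequalities follow from Theorems 3.4 and 3.6. With $s:=N_*/(L_++L_-)$, the equation for $N_*$ gives $N_0=(1+6s)N_*$. The third inequality is then $\min\{1/(12s),1+6s\}\le(1+\sqrt3)/2$.

Finally, $N_*$ increases in each of $L_\pm$, and $N_0\le\frac12\min L_\pm$. When $L_+=L_-=L$ we have $N_c=L/6$. When $L_+\to\infty$ with $L_-$ fixed, both $N_*$ and $N_0$ tend to $L_-/2$. ∎

For example, the test problem in [18, Section 6] has $f=a$, $c=a^2/2$ and $A=[-2,2]$. The scheme is monotone only for $N\ge1$, while $N_c=1/3$.

## 4. Analysis of discrete space-time schemes

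Let $T/\tau$ be an integer and put $\sigma:=\tau/h$. The fully discrete scheme of [18] is
$$
V(t-\tau,x)=V(t,x)+\tau H(t,x,\nabla^hV(t,x))+Nh\tau\Delta^hV(t,x),\qquad V(T,\cdot)=q .
$$
We denote its solution by $V^{\tau,h}$.

**Theorem 4.1.** *Assume (A1) and one of (N1)–(N3). There is $\sigma_0>0$ such that, if $\tau\le\sigma_0h$, then $|V^{\tau,h}-v|\le Ch^{1/8}$ at all grid points. Under the assumptions of Theorem 3.6, part (1) of that theorem holds for $V^{\tau,h}$ with any choice of time steps.*

*Proof.* After reversing time, the scheme is the explicit Euler method for (2.2). Lemma 2.1 holds for it, and (3.13) is still an exact solution. This proves the second claim.

For the first, assume $\sigma\le1$. Replace (3.5) by $e_j^+=e_j+\tau y_j$, where the superscript denotes the next time level, and add $h\Lambda$ to the definition of $m_j$. Let
$$
\iota_j:=\zeta_j+h(\Lambda+m_j)\le Cm_j .
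$$
By (3.6), one step changes $w_j$ and $p_j$ by $O(\sigma\iota_j)$. The energy has a Lipschitz gradient in $(w_j,p_j)$. So Taylor's formula and the proof of Proposition 3.2 give $|E_j^+-E_j|\le C\sigma m_j\iota_j$ and
$$
h\,\frac{E_j^+-E_j}\tau\le F_{j+1}-F_j-\kappa z_j^2+C\sigma\zeta_j^2+Chm_j(\Lambda+m_j). \tag{4.1}
$$
Sum this against weights that are comparable at neighboring points. For small $\sigma$, half of the dissipation absorbs the term $C\sigma\zeta_j^2$. Hence Proposition 3.3 holds, with sums in place of time integrals.

In Step 1 of the proof of Theorem 3.4, interpolate $U$ linearly in time. By (3.9), $|\partial_t\partial_xU|\le C\delta^{-3/2}$. The time lag thus adds at most $C\tau\delta^{-3/2}\le Ch^{1/4}$ to the error.

In Step 2, replace $\partial_t\phi$ in $b_j$ by its average over the time step. The upper bound for $b_j$ changes by at most $C\tau\Lambda\le C\delta$. So (3.6) and $b_j\le0$ persist after enlarging $C_1$.

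In Step 3, we have
$$
\psi_j^+\le\psi_j\big(1+\lambda\tau(g_j(p_j)+Nz_j)+C\lambda^2\tau^2m_j^2\big).
$$
Since $E_j^+\ge0$, it follows that
$$
h\,\frac{\psi_j^+E_j^+-\psi_jE_j}\tau\le\psi_j\Big(\lambda h\big(g_j(p_j)+Nz_j\big)E_j+h\,\frac{E_j^+-E_j}\tau+C\lambda^2h^2m_j^4+C\lambda hm_j^2\iota_j\Big).
$$
Together with (4.1) and $\lambda hm_j\le1$, this gives (3.11) for $(\mathcal X^+-\mathcal X)/\tau$, with $\kappa/2$ in place of $\kappa$. Likewise, $(\mathcal Y^+-\mathcal Y)/\tau\le C\lambda h\sum_j\psi_jm_j$.

The term $h\Lambda$ added to $m_j$ contributes at most $Ch\Lambda^2\mathcal Y\le C\mathcal Z$ to the inequality for $\mathcal Z$. So (3.12) holds for difference quotients, and the discrete Gronwall inequality finishes the proof. ∎

## 5. Conclusion

In one dimension, the centered scheme for optimal control needs much less viscosity than monotonicity demands. Under (A1)–(A3), the amount needed is comparable to the speed available in the slower direction. When the two speeds have ratio at most $1+2/\sqrt5$, it is exactly the root $N_*$ of $(L_+-2N)(L_--2N)=16N^2$.

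Several points are not settled here.

- For larger ratios we prove only $N_*\le N_c\le\frac{1+\sqrt3}2N_*$. We also do not treat the endpoint $N=N_*$.
- The rate $h^{1/8}$ is not claimed to be optimal. We do not know whether $v^h$ is uniformly Lipschitz above the threshold.
- In Theorem 3.6(1) the points of large error move off to infinity. Failure on a compact set with a fixed terminal cost is proved only for even Hamiltonians.
- The energy identities use the fact that the gradient solves a scalar conservation law. Exact thresholds in higher dimensions will need a different argument.
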